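# An Order Condition for Orthogonal Instruments in Models with General Conditional Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased estimation with conditional moment restrictions (CMRs) requires Orthogonal Instrumental Variables (OR-IVs), and a model may have none. This paper shows that, absent cross-equation restrictions, their generic existence is decided by a count. Give the $i$th variable $t_i$ support points. A group of CMRs satisfies the strict order condition if every subset of its unknowns is outnumbered by the equations containing it, for all large $t$ and whatever the ratios between the $t_i$. The largest such group, the core, is computable in polynomial time. On an open and dense set of designs, the core is well-posed and each of its CMRs is used by some OR-IV. Outside a meagre set, no OR-IV uses any other CMR. The same count with weak inequalities decides which parameters admit a relevant OR-IV, and its transpose decides which unknown functions are identified to first order. Conditioning variables and arguments may overlap arbitrarily.

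**Keywords:** Orthogonal Instruments; Order Condition; Local Overidentification.

***JEL classification:*** C14; C30; C36.

## 1. Introduction

Argañaraz (2025) builds debiased moments for general CMRs by projecting an instrument off the range of the derivative of the model with respect to its unknown functions. The residual is an OR-IV. If that range is dense, a property he calls local surjectivity, every residual is zero and the method has nothing to work with. He notes that this must be checked model by model.

We ask whether it can be read off the specification. A researcher knows three things before seeing data: which variables each CMR conditions on, which variables are arguments of each unknown function, and which function enters which CMR. We call this the *pattern*. For linear simultaneous equations, the pattern yields the classical order condition. With unknown functions, equations and unknowns are both infinite in number, and neither counting CMRs nor counting variables gives the right answer.

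Our main result identifies the right count and proves a zero-one law. The pattern determines a set of CMRs, the *core*. A CMR in the core is used by an OR-IV on an open and dense set of designs. A CMR outside it is used only on a meagre set. Generically the core is also well-posed, so computing OR-IVs involves no ill-posed problem, even when some CMRs have endogenous arguments. We also determine the number of OR-IVs, the parameters about which they are informative, and the unknown functions that are identified.

The results concern the derivative of the model at the truth. Like the classical order condition, they use exclusion restrictions only, and ties between equations can create further OR-IVs. Genericity is in the sense of Baire, for the uniform norm. In smoother topologies we prove sufficiency for all patterns and necessity for a subclass.

Section 2 discusses earlier work. Sections 3 and 4 give an example and the intuition. Section 5 states the main theorem and Section 6 computes the core. Section 7 studies the stability of OR-IVs, Section 8 turns to the parameter of interest, and Section 9 concludes. All proofs are in the Supplementary Appendix.

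## 2. Related Literature

First, we build on the theory of orthogonal moments. OR-IVs originate in the 2016 version of Chernozhukov et al. (2022). Argañaraz and Escanciano (2024, 2026) characterize the existence and relevance of orthogonal moments. Chen and Santos (2018) show that local overidentification of CMRs amounts to a range not being dense, and simplify this for triangular models. Chen and Xie (2026) apply their criterion to causal models. These criteria are properties of an operator at a given distribution. We determine, for every pattern, whether they hold generically.

Second, the case of a single conditional expectation operator is well studied. Andrews (2017) and Chen et al. (2014) prove that completeness is generic, in senses different from ours. Severini and Tripathi (2012) give the range condition for regular estimation of a functional. Canay et al. (2013) show that completeness is untestable, and we borrow their device of approximating by step densities. Graham and Rotnitzky (2026) show that linear functionals are not locally uniformly estimable when the primal and dual problems are both ill-posed. We claim no novelty for these single-operator phenomena. In a system with shared variables, the derivative mixes multiplication, integration and partial integration, and the problem is to find which parts of it are ill-posed at all.

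Third, for finite matrices with prescribed zeros, the link between rank and matchings is classical (Hall, 1935; Dulmage and Mendelsohn, 1958; Edmonds, 1967). Fisher (1966) treats order and rank conditions in econometrics. Our core is an infinite-dimensional counterpart of the overdetermined block of Dulmage and Mendelsohn. Our classification has a class with no finite counterpart: unknowns that are identified but ill-posed.

**Notation:** For $A\subseteq\{1,\dots,d\}$, let $x_A=(x_i)_{i\in A}$, $t^A=\prod_{i\in A}t_i$ and $H_A=L^2([0,1]^A)$ with Lebesgue measure. Thus $t^\emptyset=1$ and $H_\emptyset=\mathbb R$. Symmetric difference is $\triangle$. An operator $S$ is *bounded below* if $\|Sb\|\ge\sigma\|b\|$ for some $\sigma>0$. A property is *generic* if it holds on a countable intersection of open dense sets. "For large $t$" means for all $t\in\mathbb N^d$ with $\min_i t_i$ sufficiently large.

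## 3. An Average Varying Coefficient: A Motivating Example

**Example:** Let $\theta$ be the mean of a varying coefficient $\eta_2$, in the model

$$
\begin{aligned}
\mathbb E[Y_1-\eta_1(X_1,X_2)-D\,\eta_2(X_1)\mid X_1,X_2]&=0,\\
\mathbb E[Y_2-R\,\eta_1(X_1,X_2)\mid X_{Z_2}]&=0,\\
\mathbb E[\theta-\eta_2(X_1)]&=0.
\end{aligned}
$$

The second CMR is needed to separate $\eta_1$ from $\eta_2$, and we leave its conditioning set $Z_2$ open. Let $\bar D$ and $\bar R$ be the means of $D$ and $R$ given $(X_1,X_2)$. Instruments $(\kappa_1,\kappa_2,\kappa_3)$ for the three residuals give an orthogonal moment if and only if

$$
\kappa_1=-\mathbb E[R\,\kappa_2\mid X_1,X_2],\qquad \mathbb E[\bar D R\,\kappa_2(X_{Z_2})\mid X_1]=\kappa_3 .
$$

If $Z_2=\{1\}$, then $\kappa_2=\kappa_3/\mathbb E[\bar D\bar R\mid X_1]$, provided the denominator is bounded away from zero. If $Z_2=\{2,\dots,d\}$, then $\kappa_2$ must solve an integral equation of the first kind. We will see that this pattern generically has no nonzero OR-IV, however large $d$ is. Yet both versions have three CMRs for two unknown functions, and both functions are exogenous in the first CMR. $\square$

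## 4. Counting and Heuristics

Suppose that $X_i$ took $t_i$ values. A CMR conditional on $X_Z$ would be $t^Z$ equations, and a function of $X_V$ would be $t^V$ unknowns. An OR-IV would be a linear dependence among the linearized equations. In the example, equations minus unknowns equals $t^{Z_2}+1-t_1$.

A continuous design can be approximated on every fine grid, and the approximation does not fix the ratios between the $t_i$. An OR-IV that survives perturbation should therefore pass the count for all ratios. With $Z_2=\{1\}$ the count is always one. With $Z_2=\{2,\dots,d\}$ it turns negative when $t_1$ is large relative to the other coordinates.

This reasoning leaves out the infinitely many directions that vary within cells. We show that they split exactly into finite problems, one for each set of variables, and that the same count controls all of them.

## 5. Existence of the OR-IVs

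### 5.1 General Setting

The data $W$ include $X\in[0,1]^d$, whose density $p$ is bounded and bounded away from zero. For finite sets $\mathcal J$ and $\mathcal S$, the model is

$$
\mathbb E[m_j(W,\theta_0,\eta_0)\mid X_{Z_j}]=0,\quad j\in\mathcal J,\qquad \eta=(\eta_s(X_{V_s}))_{s\in\mathcal S}.
$$

The sets $Z_j,V_s\subseteq\{1,\dots,d\}$ are arbitrary and may be empty. Write $j\sim s$ if $\eta_s$ enters $m_j$, and let $N(\cdot)$ denote neighbors under this relation. The following is Assumptions 1–2 of Argañaraz (2025), with unrestricted directions and bounded kernels.

**Assumption 1.** *The derivative of the $j$th CMR in any direction $b\in\bigoplus_sH_{V_s}$ is $\mathbb E[\sum_{s\sim j}\nu_{js}(W)b_s(X_{V_s})\mid X_{Z_j}]$. The kernels $k_{js}=p_{Z_j\cup V_s}\,\mathbb E[\nu_{js}\mid X_{Z_j\cup V_s}]$ are bounded, where $p_A$ is the density of $X_A$.*

Define $S_k:\bigoplus_sH_{V_s}\to\bigoplus_jH_{Z_j}$ by

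$$
(S_kb)_j=\sum_{s\sim j}\int k_{js}\,b_s\,dx_{V_s\setminus Z_j}.
$$

The derivative of $\sum_j\mathbb E[m_j\kappa_j]$ is $\langle\kappa,S_kb\rangle$, so the OR-IVs are the elements of $\ker S_k^*$. An OR-IV *uses* CMR $j$ if $\kappa_j\neq0$. Let $S_k[Q,B]$ be the block with CMRs $Q$ and unknowns $B$, and let $S_k[L]=S_k[L,N(L)]$. By the Cauchy–Schwarz inequality,

$$
\|S_k[\{j\},\{s\}]\|^2\le \operatorname*{ess\,sup}_{x_{Z_j\cap V_s}}\int k_{js}^2\,dx_{Z_j\triangle V_s}\le\|k_{js}\|_\infty^2. \tag{5.1}
$$

A *step function* is constant on the cells of some finite rectangular grid. Let $\mathcal K$ be the Banach space of uniform limits of step kernels $k=(k_{js})_{j\sim s}$. It contains all continuous kernels. For $\gamma\in\{0,1,\dots,\infty\}$, let $\mathcal C^\gamma$ be the space of $C^\gamma$ kernels with its usual topology.

Every $k\in\mathcal K$ arises from a model. Let $X$ be uniform, let $e_{js}$ and $u_j$ be standard normals independent of each other and of $X$, and put

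$$
R_{js}=k_{js}(X)+e_{js},\qquad Y_j=(S_k\eta_0)_j(X)+u_j,\qquad m_j=\sum_{s\sim j}R_{js}\eta_s-Y_j. \tag{5.2}
$$

### 5.2 The Order Condition

For $Q\subseteq\mathcal J$ and $B\subseteq\mathcal S$, let $w_t(Q)=\sum_{j\in Q}t^{Z_j}$ and $w_t(B)=\sum_{s\in B}t^{V_s}$. The *surplus* of a set $L$ of CMRs over $B$ is the polynomial

$$
h_{L,B}(t)=w_t(L\cap N(B))-w_t(B).
$$

We say that $L$ satisfies the **order condition** if $h_{L,B}(t)\ge0$ for large $t$ and every nonempty $B\subseteq N(L)$. It satisfies the **strict order condition** if these inequalities are strict.

**Lemma 1.** *Both conditions are preserved by unions.*

Hence there is a largest set $\mathcal L$ satisfying the strict order condition, the *core*, and a largest set $\overline{\mathcal L}$ satisfying the order condition, the *weak core*. Either may be empty. We say that $k$ satisfies the *rank condition* if $S_k[\mathcal L]$ is bounded below.

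**Theorem 2.** *For every pattern:*

*i) For generic $k\in\mathcal K$, and for generic $k\in\mathcal C^0$, no OR-IV uses a CMR outside $\mathcal L$.*

*ii) On an open dense subset of $\mathcal K$ that contains a $C^\infty$ kernel, the rank condition holds and each $j\in\mathcal L$ is used by an OR-IV supported on $\mathcal L$.*

*iii) Let $k\in\mathcal K$ satisfy the rank condition. The space of OR-IVs supported on $\mathcal L$ has dimension $w_t(\mathcal L)-w_t(N(\mathcal L))$ if this polynomial is constant, and infinite dimension otherwise.*

Thus local surjectivity is generic in $\mathcal K$, or in $\mathcal C^0$, if and only if the core is empty. In every $\mathcal C^\gamma$, part ii) gives a nonempty open set. That set need not be dense there, because a continuous denominator that changes sign must vanish somewhere.

**Example:** With $L=\{1,2,3\}$, the surpluses over $\eta_1$ alone and $\eta_2$ alone are $t^{Z_2}$ and $t_1t_2+1-t_1$. Both are positive, so the surplus over the pair decides.

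| $Z_2$ | Surplus over both unknowns | Core | Generic dimension of OR-IVs in $\mathcal K$ |
|---|---|---|---|
| $\{1\}$ | $1$ | $\{1,2,3\}$ | $1$ |
| $\{1,3\}$ | $t_1t_3+1-t_1$ | $\{1,2,3\}$ | $\infty$ |
| $\{2,\dots,d\}$ | $t_2\cdots t_d+1-t_1$ | $\emptyset$ | $0$ |

In the first two rows, the second CMR belongs to the core although $X_2$ is endogenous in it. $\square$

In the production function model of Argañaraz (2025), each unknown function has its own first-stage regression and enters one further CMR. The core is then the whole model, and the first stages imply the rank condition.

Part i) treats the kernels as free. The CMRs $\mathbb E[Y_1-\eta(X_1)\mid X_2]=0$ and $\mathbb E[Y_2-\theta\eta(X_1)\mid X_2]=0$ have an empty core, yet $(\theta g(X_2),-g(X_2))$ is an OR-IV. It exists because the two kernels are exactly proportional. Outside the core, every OR-IV depends on special structure of the kernels.

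One might suspect that part i) is an artifact of rough perturbations. Let $\mathcal L^\dagger\supseteq\mathcal L$ be the largest set satisfying the strict inequalities for those $B$ whose members all have the same arguments. It exists by the proof of Lemma 1.

**Proposition 3.** *Let $1\le\gamma\le\infty$. For generic $k\in\mathcal C^\gamma$, no OR-IV uses a CMR outside $\mathcal L^\dagger$.*

So Theorem 2 i) holds in every smoothness class when $\mathcal L^\dagger=\mathcal L$. This is the case if all unknowns have the same arguments. It is also the case if no $Z_j$ equals any $V_s$. Both sets are then the largest $L$ such that each $s\in N(L)$ enters some $j\in L$ with $V_s\subsetneq Z_j$.

## 6. The Algorithm

The order condition involves infinitely many $t$ and exponentially many $B$, but few need to be checked. Let $\tau_0=|\mathcal J|+|\mathcal S|+1$. For an integer $\tau$, let $t(s,\tau)$ have $i$th coordinate $\tau^{d+1}$ if $i\in V_s$, and $\tau$ otherwise.

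**Algorithm to compute the core:**

**Step 0:** Set $L=\mathcal J$.

**Step 1:** For each $s\in N(L)$, minimize $h_{L,B}(t(s,\tau_0))$ over nonempty $B\subseteq N(L)$.

**Step 2:** If some minimum is $\le0$, take a corresponding minimizer $B$ of least cardinality, replace $L$ by $L\setminus N(B)$, and return to Step 1. Otherwise output $L$.

**Proposition 4.** *The algorithm outputs $\mathcal L$ in time polynomial in $d$, $|\mathcal J|$ and $|\mathcal S|$. With "$<0$" in Step 2, it outputs $\overline{\mathcal L}$.*

## 7. Stability of OR-IVs

Let $P_k$ be the orthogonal projection onto all OR-IVs, and $P^c_k$ the projection onto those supported on the core. Then $P_kf$ is the residualized instrument of Argañaraz (2025), computed with Lebesgue weights.

**Corollary 5.** *Let $k\in\mathcal K$ satisfy the rank condition with constant $\sigma$.*

*i) If $\hat k$ is bounded and $\delta=\|S_{\hat k}-S_k\|\le\sigma/2$, then $\|P^c_{\hat k}-P^c_k\|\le3\delta/\sigma$.*

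*ii) The map $k'\mapsto P_{k'}f$ on $\mathcal K$ is continuous at $k$ if and only if $P_kf=P_k^cf$.*

By (5.1), a uniformly consistent estimator of the kernels delivers the OR-IVs of the core at the same rate. No sparsity or source condition is involved. Discarding the CMRs outside the core generically loses no OR-IV, and the residualized instruments that it does change are exactly those that are discontinuous in the design.

## 8. The Parameter of Interest

In this section, add each coordinate of $\theta$ to $\mathcal S$ as an unknown with $V_s=\emptyset$, and compute the weak core for this larger pattern. Fix a target whose derivative in the direction $b$ is $\langle r,b\rangle$, with $r\neq0$.

A *relevant OR-IV* is a solution of $S_k^*\kappa=r$. The associated moment responds to the target and to nothing else (Argañaraz and Escanciano, 2024). Such instruments exist for all coordinates of $\theta$ exactly when some finite set of OR-IVs has a Jacobian of full column rank, which the asymptotic normality theorem of Argañaraz (2025) requires.

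**Theorem 6.** *i) Suppose $r_s=0$ for all $s\notin N(\overline{\mathcal L})$. Then a relevant OR-IV exists on an open dense subset of $\mathcal K$ that contains a $C^\infty$ kernel.*

*ii) Otherwise, no relevant OR-IV exists for generic $k\in\mathcal K$, nor for generic $k\in\mathcal C^0$. Moreover, for a dense set of $k\in\mathcal K$ there is a step function $b$ with $S_kb=0$ and $\langle r,b\rangle\neq0$.*

Call $\eta_s$ *identified* (to first order) if $S_kb=0$ implies $b_s=0$, and *well-posed* if $\|b_s\|\le C\|S_kb\|$ for some $C$ and all $b$. Exchanging the roles of CMRs and unknowns gives the *transposed pattern*. Its core is a set of unknowns, which we denote by $\mathcal B$.

**Corollary 7.** *For generic $k\in\mathcal K$, the unknown $\eta_s$ is not identified if $s\in\mathcal B$, is well-posed if $s\in N(\overline{\mathcal L})$, and is identified but not well-posed otherwise.*

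**Example:** For the first two patterns in the table, all unknowns are generically well-posed. For the third, $\mathcal B$ and $\overline{\mathcal L}$ are both empty. There $\theta$ is generically identified, but has no relevant OR-IV. $\square$

An argument of Dufour (1997) turns Theorem 6 ii) into a finite-sample statement.

**Corollary 8.** *Consider model (5.2), with $r$ as in Theorem 6 ii). Suppose a confidence set for $\langle r,\eta_0\rangle$, based on $n$ iid observations, has coverage at least $1-\alpha$ for all bounded $\eta_0$ and all $k$ in an open set $O\subseteq\mathcal K$. Then, at every such $(k,\eta_0)$, it contains each real number with probability at least $1-\alpha$.*

## 9. Final Remarks

Under exclusion restrictions alone, one count settles the generic existence, number and relevance of OR-IVs. It can be run before any learner is trained. When a parameter fails it, debiased inference must rest on a feature of the design beyond the pattern, and that feature deserves to be stated as an assumption.

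The analysis has three limitations. A meagre set can contain familiar parametric families, and need not be null under a given prior. We have not proved necessity in $\mathcal C^\gamma$, $\gamma\ge1$, for the CMRs in $\mathcal L^\dagger\setminus\mathcal L$. Finally, we have not characterized the additional OR-IVs created by cross-equation restrictions.

# Supplementary Appendix

## A. Combinatorial Results

**Proof of Lemma 1:** Let $L_1,L_2\subseteq L$. Given $B$, put $B_1=B\cap N(L_1)$ and $B_2=B\setminus B_1$. No CMR in $L_1$ is adjacent to $B_2$, so $L_1\cap N(B_1)$ and $L_2\cap N(B_2)$ are disjoint subsets of $L\cap N(B)$. Hence

$$
h_{L,B}\ge h_{L_1,B_1}+h_{L_2,B_2}. \tag{A.1}
$$

If $L=L_1\cup L_2$ and $B\subseteq N(L)$, then $B_2\subseteq N(L_2)$, and both claims follow. $\blacksquare$

**Lemma 9.** *Each $h=h_{L,B}$ satisfies exactly one of the following: a) $h\equiv0$; b) $h(t)>0$ whenever $\min_it_i\ge\tau_0$; c) for some $s\in B$, $h(t(s,\tau))<0$ for all $\tau\ge\tau_0$.*

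**Proof of Lemma 9:** Write $h=\sum_Ac_At^A$, with integers satisfying $\sum_A|c_A|<\tau_0$, and suppose $h\not\equiv0$. Call $A$ *maximal* if it is maximal under inclusion among the sets with $c_A\ne0$.

Suppose all maximal coefficients are positive, and let $\min_it_i\ge\tau_0$. The largest value $M$ of a monomial of $h$ is attained at a maximal set, and every nonmaximal monomial is at most $M/\tau_0$. This gives b).

Otherwise some maximal $A$ has $c_A<0$, so $A=V_s$ with $s\in B$. Any other $A'$ with $c_{A'}\neq0$ omits an element of $A$. At $t(s,\tau)$ we therefore have $t^{A'}\le t^A/\tau$, which gives c). $\blacksquare$

**Proof of Proposition 4:** We show that $L\supseteq\mathcal L$ throughout. Suppose the set $B$ chosen in Step 2 meets $N(\mathcal L)$. Apply (A.1) with $L_1=\mathcal L$ and $L_2=L$. By Lemma 9, $h_{\mathcal L,B_1}>0$ at the current $t$, so $h_{L,B_2}<h_{L,B}\le0$ there. Then $B_2$ is nonempty and contradicts the choice of $B$. For $\overline{\mathcal L}$ we get $h_{L,B_2}\le h_{L,B}<0$, which contradicts least cardinality.

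Each pass removes at least one CMR. At termination, Lemma 9 shows that $L$ satisfies the required condition, so $L$ is the core or the weak core.

Steps 1 and 2 amount to minimizing $(|\mathcal S|+1)h_{L,B}+|B|$ with each unknown in turn forced into $B$. This asks for a maximum-weight vertex set closed under the arcs $s\to j$, $j\sim s$, which reduces to one minimum cut (Picard, 1976). The weights have polynomially many bits. $\blacksquare$

Fix $Q$, $B$ and $t$. A *grid matrix* has rows $(j,a)$ with $j\in Q$ and $a\in\prod_{i\in Z_j}\{1,\dots,t_i\}$, and columns $(s,a')$ with $s\in B$ and $a'\in\prod_{i\in V_s}\{1,\dots,t_i\}$. A position is *free* if $j\sim s$ and $a,a'$ agree on $Z_j\cap V_s$. All other entries are zero. The free positions of block $(j,s)$ correspond one-to-one to the grid points of $x_{Z_j\cup V_s}$.

**Lemma 10.** *If $h_{Q,B'}(t)\ge0$ for all $B'\subseteq B$, then some matching of free positions covers every column. Consequently, almost every grid matrix has full column rank. If the inequalities are strict for nonempty $B'$, the matching can avoid any given row. The same holds with rows and columns exchanged.*

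**Proof of Lemma 10:** Let $\Gamma$ be a nonempty set of columns containing a fraction $\alpha_s$ of the columns of $s$. For $j\sim s$, the free positions of block $(j,s)$ form a biregular bipartite graph. So at least a fraction $\alpha_s$ of the rows of $j$ are adjacent to $\Gamma$. The number of rows adjacent to $\Gamma$, minus $|\Gamma|$, is therefore at least

$$
\sum_{j\in Q}t^{Z_j}\max_{s\in B,\,s\sim j}\alpha_s-\sum_{s\in B}t^{V_s}\alpha_s=\int_0^1h_{Q,\{s:\alpha_s>u\}}(t)\,du,
$$

where an empty maximum is zero. This is nonnegative, and positive in the strict case. By Hall's theorem, a matching covers all columns when every set of columns has at least as many neighbors as elements. In the strict case this remains true after deleting one row. The 0–1 matrix of the matching shows that some maximal minor is a nonzero polynomial in the free entries. $\blacksquare$

## B. Sufficiency of the Order Condition

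For each $i$, take $t_i$ disjoint intervals in $[0,1]$, called *cells*, of length at least $\ell>0$. They need not cover $[0,1]$. A bounded kernel is *adapted* if each $k_{js}$:

- is constant in $x_i$ on each cell, with the other variables fixed;
- vanishes whenever some $x_i$ with $i\in Z_j\triangle V_s$ lies in no cell.

A step kernel is adapted to its own grid.

Let $F_i\subset L^2[0,1]$ be the span of the cell indicators. As in Hoeffding (1948), $H_C$ is the orthogonal sum over $A\subseteq C$ of

$$
H_C^A=\bigotimes_{i\in A}F_i^\perp\otimes\bigotimes_{i\in C\setminus A}F_i .
$$

Set $H_C^A=\{0\}$ if $A\not\subseteq C$. An element of $H^A_C$ is a vector of functions of $x_A$, indexed by the cells of $x_{C\setminus A}$.

The pattern *localized at $A$* keeps the CMRs and unknowns whose sets contain $A$, and deletes $A$ from these sets. Let $M^A(x_A)$ be its grid matrix whose free entries are the values of $k_{js}$ at $x_A$ and the given cells, times the volume of the cell of $x_{V_s\setminus Z_j}$.

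**Lemma 11.** *If $k$ is adapted, then $S_k$ maps $\bigoplus_sH^A_{V_s}$ into $\bigoplus_jH^A_{Z_j}$, and acts there as $b(x_A)\mapsto M^A(x_A)b(x_A)$. If all $M^A(x_A)$ are bounded below by $\sigma$, then $S_k$ is bounded below by $\sigma\ell^{d/2}$. The same holds for each block $S_k[Q,B]$.*

**Proof of Lemma 11:** Let $E_i$ project onto $F_i$ in the variable $x_i$, and let it be the identity on $H_C$ when $i\notin C$. It commutes with block $(j,s)$ of $S_k$:

- If $i\in Z_j\cap V_s$, the kernel is constant on the cells over which $E_i$ averages.
- If $i\in V_s\setminus Z_j$, the input is integrated against an element of $F_i$.
- If $i\in Z_j\setminus V_s$, the output lies in $F_i$ as a function of $x_i$.
- Otherwise $E_i$ is the identity on both sides.

So $S_k$ commutes with $\prod_{i\in A}(I-E_i)\prod_{i\notin A}E_i$, the projection onto the $A$-components. The formula follows by carrying out the integrals cell by cell. For the bound, note that the $A$-components are orthogonal and that cell volumes lie in $[\ell^d,1]$. $\blacksquare$

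Call $(Q,B)$ *tall* if $h_{Q,B'}(t)\ge0$ for large $t$ and all $B'\subseteq B$. By Lemma 9, these inequalities then hold whenever $\min_it_i\ge\tau_0$.

**Lemma 12.** *The set of $k\in\mathcal K$ such that $S_k[Q,B]$ is bounded below for every tall pair is open and dense, and contains a $C^\infty$ kernel.*

**Proof of Lemma 12:** Openness follows from (5.1).

*Localization.* Suppose $V_s\supseteq A$ for all $s\in B'$. The surplus over $B'$ in the localized pattern is the limit of $h_{Q,B'}(t)/t^A$ as $t_i\to\infty$ for $i\in A$. Hence Lemma 10 applies to every localization of a tall pair, on every grid with $\min_it_i\ge\tau_0$.

*Density.* Approximate $k$ by a step kernel on such a grid. There are finitely many matrices $M^A(x_A)$ for the tall pairs. The free entries of each are positive multiples of distinct cell values of the kernel. For almost every choice of these values, all the matrices have full column rank. Lemma 11 then applies.

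*A smooth kernel.* Smoothing a step kernel is not enough, because a determinant could vanish between two cells. We first find matrices that keep full rank along the whole transition.

Take every $t_i=\tau_0$. Given polynomials $q_{js}$ and real nodes $y=(y_{ia})$, $a\le\tau_0$, consider a tall pair. Let $G^A(x_A,y_{-A})$ be its localized grid matrix whose free entries are the values of $q_{js}$ at $x_A$ and at the nodes of the other variables. Let $D_A$ be the product of $\det(G^{A\prime}G^A)$ over all tall pairs, with empty determinants equal to one. Polynomials interpolate any values on a grid of distinct nodes. By Lemma 10, we can therefore fix $q$ so that no $D_A$ is the zero polynomial.

Substitute $y_{ia}=c_i+\lambda u_{ia}$ and factor out the highest power of $\lambda$ that divides the result:

$$
D_A(x_A,y_{-A})=\lambda^{e_A}\tilde D_A(x_A,c_{-A},u_{-A},\lambda),\qquad \tilde D_A(\cdot,\cdot,\cdot,0)\not\equiv0 .
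$$

Choose $(c,u)$ with $\tilde D_A(c_A,c_{-A},u_{-A},0)\neq0$ for all $A$. Let $\Lambda_i$ be the convex hull of the nodes of variable $i$, which shrinks to $c_i$ as $\lambda\to0$. Fix $\lambda>0$ so small that $D_A(\cdot,y_{-A})$ has no zero on $\prod_{i\in A}\Lambda_i$, for every $A$. By compactness, all the matrices $G^A$ are bounded below there by some $\sigma>0$.

Now let $0<\epsilon<1/2$, and take $\tau_0$ disjoint closed cells of length $\ell=(1-\epsilon)/\tau_0$ in each variable. Choose $C^\infty$ maps $g_i:[0,1]\to\Lambda_i$ equal to $y_{ia}$ on the $a$th cell. With $g$ applied coordinatewise, put

$$
k_{js}(x)=\ell^{-|V_s\setminus Z_j|}\,q_{js}(g(x)).
$$

Let $\tilde k_{js}$ equal $k_{js}$, except that it is zero when some $x_i$, $i\in Z_j\triangle V_s$, lies in no cell. Then $\tilde k$ is adapted, with $M^A(x_A)=G^A(g(x_A),y_{-A})$. By Lemma 11, its tall blocks are bounded below by $\sigma(2\tau_0)^{-d/2}$. By (5.1), $\|S_k-S_{\tilde k}\|\le C\sqrt\epsilon$, with $C$ independent of $\epsilon$. For small $\epsilon$, the smooth kernel $k$ has the required property. $\blacksquare$

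## C. Necessity of the Order Condition

**Lemma 13.** *a) Let $f$ be a step function with $f_j=0$ for $j\in\mathcal L$. For a dense set of step kernels, $S_kb=f$ for some step function $b$.*

*b) Let $r_s\neq0$ for some $s\notin N(\overline{\mathcal L})$. For a dense set of step kernels, there is a step function $b$ with $S_kb=0$ and $\langle r,b\rangle\ge1$.*

**Proof of Lemma 13:** *Pruning.* Suppose $L$ fails the strict order condition. Then along a sequence of $t$ with $\min_it_i\to\infty$, some nonempty $B\subseteq N(L)$ has $h_{L,B}(t)\le0$. For each $t$, take such a $B$ minimal under inclusion, and pass to a subsequence on which $B$ is fixed. Let $Q=L\cap N(B)$.

For nonempty $Q'\subseteq Q$, the set $B'=B\setminus N(Q')$ is a proper subset of $B$, so $h_{L,B'}(t)\ge0$. Also $L\cap N(B')\subseteq Q\setminus Q'$. Therefore

$$
w_t(B\cap N(Q'))-w_t(Q')\ge h_{L,B'}(t)-h_{L,B}(t)\ge0. \tag{C.1}
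$$

Start from $L_0=\mathcal J$ and iterate. We obtain pairs $(Q_q,B_q)$ and sets $L_q=L_{q-1}\setminus Q_q$ for $q=1,\dots,\bar q$, where $L_{\bar q}$ satisfies the strict order condition. Thus $L_{\bar q}\subseteq\mathcal L$. No unknown in $B_q$ enters a CMR in $L_q$, and so the $B_q$ are disjoint.

*Proof of a).* Start from any step kernel and $b=0$, and proceed through $q=\bar q,\dots,1$. Before stage $q$, the step function $b$ vanishes on $B_1,\dots,B_q$, and $(S_kb)_j=f_j$ for $j\in L_q$.

Take a common grid for $k$, $f$ and $b$. Refine it so that its numbers of cells equal a vector $t$ for which (C.1) holds for $(Q_q,B_q)$. By Lemma 10 with rows and columns exchanged, an arbitrarily small change in the kernels of this block gives its matrix $M^\emptyset$ full row rank. The change does not affect $S_kb$. We can now choose step values of $b$ on $B_q$ so that $(S_kb)_j=f_j$ for $j\in Q_q$. The CMRs in $L_q$ are unaffected. After stage 1, $S_kb=f$.

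*Proof of b).* Prune with "$h_{L,B}(t)<0$" instead. Then the left side of (C.1) is positive, and $L_{\bar q}\subseteq\overline{\mathcal L}$. Take $f=0$. For each $s$ with $r_s\neq0$ that lies neither in $N(L_{\bar q})$ nor in any $B_q$, start with a step function $b_s$ such that $\langle r_s,b_s\rangle=1$. Start all other components at zero.

Proceed as in a), with one addition at each stage where $r$ does not vanish on $B_q$. Choose the grid so that $r$ has a nonzero integral over the cell of some column. By Lemma 10, there is a matching that covers the rows and avoids this column. Its 0–1 matrix, augmented by the row of cell integrals of $r$, has full row rank. The same then holds for almost every grid matrix. So we can also impose $\sum_{s\in B_q}\langle r_s,b_s\rangle=1$.

At the end $S_kb=0$, and $\langle r,b\rangle$ is a sum of ones. The sum is nonempty because $r$ has a nonzero component outside $N(L_{\bar q})$. $\blacksquare$

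## D. Proofs of the Main Results

**Proof of Theorem 2:** *i)* For $f$ as in Lemma 13 a) and $\epsilon>0$, let

$$
O(f,\epsilon)=\{k:\|S_kb-f\|<\epsilon\text{ for some }b\}.
$$

This set is open by (5.1) and dense in $\mathcal K$ by Lemma 13.

Its continuous members are also dense in $\mathcal C^0$. Given a continuous $k^0$ and $\delta>0$, take step functions $k$ and $b$ with $\|k-k^0\|_\infty\le\delta$ and $S_kb=f$. Take continuous $k^n\to k$ almost everywhere, truncated so that $\|k^n-k^0\|_\infty\le\delta$. By dominated convergence, $S_{k^n}b\to f$.

Intersect the sets $O(f,1/n)$ over $n$ and over a countable family of step functions dense in $\bigoplus_{j\notin\mathcal L}H_{Z_j}$. On the intersection, this space lies in the closure of the range of $S_k$. Every OR-IV is then orthogonal to it.

*ii)* For each $j\in\mathcal L$, add a scalar unknown $s_j$ that enters only CMR $j$. Let $B$ be the original set $N(\mathcal L)$. The pair $(\mathcal L,B\cup\{s_j\})$ is tall, since the strict surpluses are positive integers and $t^{Z_j}\ge1$. Apply Lemma 12 to the enlarged pattern and discard the added kernels. The resulting set is open and dense, and contains a $C^\infty$ kernel.

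On this set $S_k[\mathcal L]$ is bounded below, so its range is closed. By injectivity, the column of $s_j$ lies outside this range. Hence some $\kappa$ is orthogonal to the range but not to that column. The column is supported on CMR $j$, so $\kappa_j\neq0$. Extended by zero outside $\mathcal L$, $\kappa$ is an OR-IV.

*iii)* We first record a bound. Let $S$ be bounded below by $\sigma$, let $\|\hat S-S\|\le\delta\le\sigma/2$, and let $\Pi,\hat\Pi$ project onto the two ranges. Then $\|(I-\hat\Pi)\Pi\|\le\delta/\sigma$ and $\|(I-\Pi)\hat\Pi\|\le2\delta/\sigma$. Hence

$$
\|\Pi-\hat\Pi\|=\|(I-\hat\Pi)\Pi-\hat\Pi(I-\Pi)\|\le3\delta/\sigma. \tag{D.1}
$$

Orthogonal projections at distance less than one have ranges of equal dimension, so we may assume that $k$ is a step kernel.

By Lemma 11, $S_k[\mathcal L]$ is then a direct sum, over $A$ and the cells of $x_A$, of operators $M^A\otimes I$. The identity acts on a space of dimension one if $A=\emptyset$, and of infinite dimension otherwise. Each $M^A$ is injective by the rank condition. Write $w_t(\mathcal L)-w_t(N(\mathcal L))=\sum_Ac_At^A$. The cokernel of $M^A$ has dimension equal to its rows minus its columns, namely $\sum_{A'\supseteq A}c_{A'}t^{A'\setminus A}$.

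If the polynomial is constant, only $A=\emptyset$ contributes, and it contributes $c_\emptyset$. Otherwise some maximal $A\ne\emptyset$ has a cokernel of dimension $c_A\neq0$, and the total is infinite. $\blacksquare$

**Proof of Corollary 5:** Part i) is (D.1). For ii), Theorem 2 i) and Baire's theorem give $k^n\to k$ with $P_{k^n}=P^c_{k^n}$. By i), continuity at $k$ forces $P_kf=P_k^cf$.

Conversely, $\|P_{k'}f\|=\inf_b\|f-S_{k'}b\|$ is upper semicontinuous in $k'$. If $P_kf=P^c_kf$, it follows that

$$
\|P_{k'}f-P^c_{k'}f\|^2=\|P_{k'}f\|^2-\|P^c_{k'}f\|^2\to0\quad\text{as }k'\to k .
$$

Part i) completes the proof. $\blacksquare$

**Proof of Theorem 6:** *i)* The pair $(\overline{\mathcal L},N(\overline{\mathcal L}))$ is tall. On the set in Lemma 12, $S_k[\overline{\mathcal L}]$ is bounded below, so its adjoint is onto. Solve for $\kappa$ on $\overline{\mathcal L}$ and extend it by zero.

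*ii)* The last claim is Lemma 13 b). For each integer $M$, the set $\{k:|\langle r,b\rangle|>M\|S_kb\|\text{ for some }b\}$ is therefore open and dense in $\mathcal K$. The approximation in the proof of Theorem 2 i) gives the same in $\mathcal C^0$. If $S_k^*\kappa=r$, then $k$ lies outside this set for all $M\ge\|\kappa\|$. $\blacksquare$

**Proof of Corollary 7:** The operator of the transposed pattern is $S_k^*$, so its OR-IVs are the elements of $\ker S_k$. By Theorem 2, $\eta_s$ is generically identified if $s\notin\mathcal B$, and generically not identified if $s\in\mathcal B$.

If $s\in N(\overline{\mathcal L})$, well-posedness follows from Lemma 12. Otherwise let $r$ equal one in component $s$ and zero elsewhere. Well-posedness would give $|\langle r,b\rangle|\le C\|S_kb\|$, and hence $r=S_k^*\kappa$ for some $\kappa$ by the Riesz theorem. Theorem 6 ii) excludes this generically. $\blacksquare$

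**Proof of Corollary 8:** In (5.2), the law of the data depends only on $(k,S_k\eta_0)$, and is continuous in $k$ in total variation. Fix $k\in O$, a bounded $\eta_0$ and $c\in\mathbb R$. By Theorem 6 ii), there are $k^l\to k$ in $O$ and bounded $b^l$ with $S_{k^l}b^l=0$ and $\langle r,\eta_0+b^l\rangle=c$. The laws at $(k^l,\eta_0+b^l)$ and $(k^l,\eta_0)$ coincide, so $c$ is covered with probability at least $1-\alpha$ at $(k^l,\eta_0)$. Let $l\to\infty$. $\blacksquare$

## E. Smooth Kernels

**Proof of Proposition 3:** Suppose $L$ fails the strict inequality for some nonempty $B\subseteq N(L)$ whose members have a common argument set $A$. Take $B$ minimal, and let $Q=L\cap N(B)$. We find a nonempty $Q'\subseteq Q$ such that, generically, every $\kappa\in\ker S_k[Q,B]^*$ vanishes on $Q'$. Then every OR-IV supported on $L$ is supported on $L\setminus Q'$. Iterating from $\mathcal J$ ends in a subset of $\mathcal L^\dagger$.

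For a fixed $f$, the set of $k$ such that $f\perp\ker S_k[Q,B]^*$ is a countable intersection of open sets, as in the proof of Theorem 2 i). It suffices to show that this set is dense for each monomial $f$ supported on one CMR of $Q'$. Polynomials are dense in $\mathcal C^\gamma$, so we start from a polynomial kernel.

No $j\in Q$ has $Z_j\supsetneq A$, since the surplus would then be positive for large $t$. Let $Q_0=\{j\in Q:Z_j=A\}$ and $Q_1=Q\setminus Q_0$. The failure of the inequality implies $|Q_0|\le|B|$, strictly if $Q_1\neq\emptyset$. By minimality, and letting $t_i\to\infty$ for $i\in A$, each proper subset $B'$ of $B$ has at least $|B'|$ neighbors in $Q_0$. Let $K(x_A)=(k_{js})_{j\in Q_0,s\in B}$, where $k_{js}=0$ unless $j\sim s$.

*Case $Q_1=\emptyset$.* The computation in (C.1) gives a matching of $Q_0$ into $B$. After adding suitable small constants to the kernels, $K$ has full row rank almost everywhere. Then $K'\kappa=0$ forces $\kappa=0$, and we take $Q'=Q_0$.

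*Case $Q_1\neq\emptyset$.* We take $Q'=Q_1$. Each $B\setminus\{s\}$ can be matched into $Q_0$, so $|Q_0|=|B|-1$. After adding small constants, all signed maximal minors $\beta_s(x_A)$ of $K$ are nonzero polynomials, and $K\beta=0$. If $|B|=1$, put $\beta=1$.

Take $n$ larger than the degrees of $f$ and of the kernels. For $j\in Q_1$ and multi-indices $|\alpha|\le n$, define $c_{j\alpha}$ and $g_{j\alpha}$ by

$$
\sum_{s\in B}\beta_sk_{js}=\sum_{|\alpha|\le n}c_{j\alpha}(x_A)\,x_{Z_j\setminus A}^\alpha,\qquad g_{j\alpha}=\int x^\alpha_{Z_j\setminus A}\,\kappa_j\,dx_{Z_j\setminus A}.
$$

Multiply the $s$th equation of $S_k[Q,B]^*\kappa=0$ by $\beta_s$ and sum over $s$. The terms from $Q_0$ cancel, leaving

$$
\sum_{j\in Q_1}\sum_{|\alpha|\le n}c_{j\alpha}(x_A)\,g_{j\alpha}(x_{A\cap Z_j})=0\quad\text{a.e.} \tag{E.1}
$$

Evaluate (E.1) on a grid with $\tau$ nodes in each variable of $A$. This is a linear system in the grid values of the $g_{j\alpha}$, and its matrix is a grid matrix. Each $A\cap Z_j$ is a proper subset of $A$. So once $\tau$ exceeds the number of pairs $(j,\alpha)$, Lemma 10 shows that some grid matrix of this shape has full column rank.

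Fix distinct nodes such that no $\beta_s$ vanishes on the grid. For each $j\in Q_1$, choose $s(j)\in B$ with $j\sim s(j)$, and add

$$
\epsilon\sum_{|\alpha|\le n}\Delta_{j\alpha}(x_A)\,x^\alpha_{Z_j\setminus A}
$$

to $k_{js(j)}$. This leaves $\beta$ unchanged and adds $\epsilon\beta_{s(j)}\Delta_{j\alpha}$ to $c_{j\alpha}$. By interpolation, choose polynomials $\Delta_{j\alpha}$ so that the added matrix has full column rank. The perturbed matrix then has full column rank for all but finitely many $\epsilon$.

For such an $\epsilon$, which may be arbitrarily small, some maximal minor is a nonzero polynomial in the nodes. It is therefore nonzero for almost all nodes. By Fubini's theorem, for almost all nodes (E.1) holds at every grid point. Hence every $g_{j\alpha}$ vanishes almost everywhere, and $\kappa\perp f$. $\blacksquare$

## References

Andrews, D. W. K. (2017): "Examples of $L^2$-Complete and Boundedly-Complete Distributions," *Journal of Econometrics*, 199, 213–220.

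Argañaraz, F. (2025): "Automatic Debiased Machine Learning of Structural Parameters with General Conditional Moments," arXiv:2512.08423.

Argañaraz, F., and J. C. Escanciano (2024): "Machine Learning Debiasing with Conditional Moment Restrictions: An Application to LATE," arXiv:2410.23785.

Argañaraz, F., and J. C. Escanciano (2026): "When Is Neyman-Orthogonal Inference Feasible? Existence and Relevance," arXiv:2303.11418.

Canay, I. A., A. Santos, and A. M. Shaikh (2013): "On the Testability of Identification in Some Nonparametric Models with Endogeneity," *Econometrica*, 81, 2535–2559.

Chen, X., V. Chernozhukov, S. Lee, and W. K. Newey (2014): "Local Identification of Nonparametric and Semiparametric Models," *Econometrica*, 82, 785–809.

Chen, X., and A. Santos (2018): "Overidentification in Regular Models," *Econometrica*, 86, 1771–1817.

Chen, X., and H. Xie (2026): "On Local Overidentification and Efficiency Gains in Modern Causal Inference and Data Combination," arXiv:2510.16683.

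Chernozhukov, V., J. C. Escanciano, H. Ichimura, W. K. Newey, and J. M. Robins (2022): "Locally Robust Semiparametric Estimation," *Econometrica*, 90, 1501–1535.

Dufour, J.-M. (1997): "Some Impossibility Theorems in Econometrics with Applications to Structural and Dynamic Models," *Econometrica*, 65, 1365–1387.

Dulmage, A. L., and N. S. Mendelsohn (1958): "Coverings of Bipartite Graphs," *Canadian Journal of Mathematics*, 10, 517–534.

Edmonds, J. (1967): "Systems of Distinct Representatives and Linear Algebra," *Journal of Research of the National Bureau of Standards*, 71B, 241–245.

Fisher, F. M. (1966): *The Identification Problem in Econometrics*, McGraw-Hill.

Graham, E., and A. Rotnitzky (2026): "On Local Inference for Functionals of Ill-Posed Inverse Problems," arXiv:2610.19350.

Hall, P. (1935): "On Representatives of Subsets," *Journal of the London Mathematical Society*, 10, 26–30.

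Hoeffding, W. (1948): "A Class of Statistics with Asymptotically Normal Distribution," *Annals of Mathematical Statistics*, 19, 293–325.

Picard, J.-C. (1976): "Maximal Closure of a Graph and Applications to Combinatorial Problems," *Management Science*, 22, 1268–1272.

Severini, T. A., and G. Tripathi (2012): "Efficiency Bounds for Estimating Linear Functionals of Nonparametric Regression Models with Endogenous Regressors," *Journal of Econometrics*, 170, 491–498.
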